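\documentclass[conference]{IEEEtran}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newtheorem{defn}{Definition}
\newtheorem{clm}{Claim}
\newtheorem{thm}{Theorem}

\title{Splitting Packets Removes the Throughput-Smoothness Trade-off in Multicast over Identical Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an ordered stream is multicast using linear combinations of whole packets, even two users cannot both have optimal throughput and optimal smoothness. We show that this conflict disappears if each packet is split into a few pieces, and that the number of pieces needed stays bounded as the number of users grows. We consider independent erasure channels with a common success probability $p$, instantaneous feedback, a stream available in advance, and unbounded buffers. With $\max\{4,\lceil 2/(1-p)\rceil\}$ pieces per packet, there is a binary linear code for any number of users in which all but a vanishing fraction of receptions deliver the next in-order packet. We also prove lower bounds for all linear codes. The least number of pieces is exactly $1+\lceil 1/(1-p)\rceil$ for two users, and exactly $\lceil 2/(1-p)\rceil$ for sufficiently many users when $p>1/3$. For $p\le 1/3$ it is three or four.
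\end{abstract}

\section{Introduction}

Many streaming applications can use a packet only after all earlier packets have been decoded. With one user and instantaneous feedback this costs nothing, since the source can repeat each packet until it gets through. With several users, the erasures put them at different positions in the stream, and it is no longer clear that one transmission can move all of them forward.

Joshi, Kochman and Wornell \cite{jkw} measure this difficulty by the \emph{smoothness index}, the fraction of slots in which a user's in-order prefix grows. On a channel with success probability $p$, both throughput and smoothness are at most $p$. They analyze two-user codes that combine whole packets, and conclude that the users cannot both operate at $(p,p)$. Their follow-up \cite{jkw2} finds a similar trade-off for the exponent of the inter-delivery time.

Other work on feedback-based multicast also combines whole packets. If order is ignored, two users can have optimal throughput and decode a packet at every reception \cite{keller}. Throughput-optimal codes for more users, and their in-order delay, are studied in \cite{ssm,fu}. For a finite block with given side information, it is NP-complete to decide whether every reception can yield a decoded packet \cite{yu}. We know of no earlier code that gives $(p,p)$ to two or more users.

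In this work we ask how far the trade-off of \cite{jkw} can be improved by splitting each packet into $m$ pieces and coding across the pieces. The channel is unchanged, and only complete packets count as delivered. For $K$ users there is an obvious way to use the pieces. The source sends most of each packet ahead of time, and reserves $K$ pieces per slot to complete one packet for each user. This gives up about a fraction $K/m$ of the throughput, so it approaches $(p,p)$ only as $m/K\to\infty$.

Our main contribution is to show that, on independent channels with equal $p$, the point $(p,p)$ is reached \emph{exactly} at a value of $m$ that \emph{does not depend on} $K$. In Section~\ref{sec:code} we construct such a code for every $m\ge\max\{4,2/(1-p)\}$. In Section~\ref{sec:two} we find the least $m$ for two users. In Section~\ref{sec:many} we show that, for $p>1/3$ and large $K$, no linear code uses fewer pieces than our construction. For example, at $p=1/2$ two users need three pieces, many users need four, and four are always enough.

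The construction builds on known ideas. Serving several users with one sum, by arranging what each already knows, comes from coded caching \cite{man}, and layouts based on digits appear in \cite{yan}. Sorting symbols by who received them is standard for erasure broadcast \cite{ggt}, as is turning erasures into keys \cite{czap}. Backward decoding of blocks that describe one another is used with feedback in \cite{sw}. What is added here is a way to combine these ideas that respects the packet order, withholds only two pieces of each packet, and loses no throughput.

\section{Preliminaries}

\subsection{System Model}

A source holds packets $s_1,s_2,\dots$ and multicasts them to users $U_1,\dots,U_K$, where $K\ge2$. Each user receives each slot with probability $p\in(0,1)$, independently across users and slots. Let $q=1-p$. Before every slot the source knows all earlier erasures. As in \cite{jkw}, buffers are unbounded and the coding coefficients reach the users at no cost.

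\begin{defn}[$m$-Piece Code]
Every packet consists of $m$ equal pieces, numbered $0,\dots,m-1$, which are vectors over a finite field. In each slot the source sends $m$ finite linear combinations of pieces, which a user receives or loses together. The coefficients may depend on past erasures and on the source's own randomness.
\end{defn}

Thus a slot carries one packet's worth of data, and $m=1$ is the model of \cite{jkw}. We identify a combination with its coefficient vector. Let $S_r$ be the span of the pieces of $s_1,\dots,s_r$, and let $X_t$ be the span of the combinations sent in slot $t$. Let $V_k(t)$ be the span of everything that $U_k$ receives in the first $t$ slots. The index of the \emph{required packet} of $U_k$ is
\[
r_k(t)=\min\{r: S_r\not\subseteq V_k(t)\}.
\]

\subsection{Performance Metrics}

Among the first $n$ slots, let $R_k(n)$ be the number that $U_k$ receives, and $D_k(n)$ the number in which $r_k$ increases. Comparing dimensions gives
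\begin{equation}
D_k(n)\le r_k(n)-1\le R_k(n). \label{eq:sandwich}
\end{equation}

\begin{defn}[Throughput and Smoothness \cite{jkw}]
The throughput and smoothness index of $U_k$ are the limits in probability
\[
\tau_k=\lim_{n\to\infty}\frac{r_k(n)}{n},\qquad
\sigma_k=\lim_{n\to\infty}\frac{D_k(n)}{n}.
\]
\end{defn}

\begin{defn}[Ideal Code]
A code is ideal if $\tau_k=\sigma_k=p$ for every $k$. The threshold $m^*(K,p)$ is the least $m$ for which an ideal $m$-piece code exists over some finite field.
\end{defn}

A reception that does not increase $r_k$ is called a \emph{stall}. Since $R_k(n)/n\to p$, it follows from \eqref{eq:sandwich} that a code is ideal if and only if the expected number of stalls satisfies
\begin{equation}
\E[R_k(n)-D_k(n)]=o(n)\quad\text{for every }k. \label{eq:stalls}
\end{equation}

We take the success probabilities to be equal because otherwise the throughputs alone conflict. The proof uses the standard device of pooling the users' knowledge, as in \cite{ggt}.

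\begin{clm}[Unequal Channels]
If $U_1$ and $U_2$ have success probabilities $p_1>p_2>0$, no $m$-piece code has $\tau_1=p_1$ and $\tau_2=p_2$.
\end{clm}
\begin{proof}
Suppose one does, and let $j=\lceil n(p_1+p_2)/2\rceil$. Modulo $S_j$, the dimension of $V_2(n)$ is at most $mR_2(n)-m\min\{j,r_2(n)-1\}$, which has mean $o(n)$. If $e_t$ is the dimension of $X_t$ modulo $V_2(t-1)+S_j$, this says that $p_2\sum_{t\le n}\E e_t=o(n)$. Modulo $S_j$, the dimension of $V_1+V_2$ grows by at most $e_t$ in slot $t$. But at time $n$ it is at least $m(r_1(n)-1-j)$, which is of order $n$ in probability.
\end{proof}

For unequal channels, then, making every reception innovative, as the greedy scheme of \cite{jkw} does, is weaker than giving both users optimal in-order throughput.

\subsection{Structure of Ideal Codes}

We now record properties of every ideal code. Let
\[
\beta_h=\max_{0\le i\le h}\binom hi p^iq^{h-i},
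\]
which is $O(h^{-1/2})$ for fixed $p$.

\begin{defn}[Typical Slot]
User $U_k$ is \emph{served} in slot $t$ if $S_{r_k(t-1)}\subseteq V_k(t-1)+X_t$. The slot is \emph{typical} if every user is served and the indices $r_k(t-1)$ are distinct. The user with the largest index is then the \emph{leader}.
\end{defn}

These properties are determined before the erasures of slot $t$.

\begin{clm}[Users Drift Apart]\label{clm:typical}
In an ideal code, the expected number of atypical slots among the first $n$ is $o(n)$.
\end{clm}
\begin{proof}
An unserved user stalls with probability $p$. By \eqref{eq:stalls}, the expected number of slots with an unserved user is $o(n)$.

Call a slot regular if $r_k$ and $R_k$ increase by the same amount in it, for every $k$. By \eqref{eq:sandwich}, the slots in which $r_k$ increases by two or more are no more numerous than the stalls of $U_k$. So the expected number of irregular slots is $o(n)$.

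Fix $h$ and $j\ne k$. Suppose the $h$ slots before slot $t$ are regular and $r_j(t-1)=r_k(t-1)$. Then the reception counts of $U_j$ and $U_k$ in those slots differ by an amount fixed before those slots began. The counts are independent binomials, so this last event has probability at most $\beta_h$. The expected number of slots with a tie is therefore at most $h+h\cdot o(n)+K^2\beta_hn$. Let $n\to\infty$ and then $h\to\infty$.
\end{proof}

Let $W(t)=\sum_kV_k(t)$. The \emph{old part} of slot $t$ is $Y_t=X_t\cap W(t-1)$, and we write $\nu_t=\dim Y_t$. Smoothness needs the old part to be large, while throughput needs it to be small.

\begin{clm}[The Old Part]\label{clm:old}
In a typical slot $t$, every user $U_k$ other than the leader satisfies
\begin{equation}
S_{r_k(t-1)}\subseteq V_k(t-1)+Y_t, \label{eq:old}
\end{equation}
and so $\nu_t\ge1$. In an ideal code,
\begin{equation}
\limsup_{n\to\infty}\frac1n\sum_{t\le n}\E\nu_t\le m-\frac{mp}{1-q^K}\le mq. \label{eq:budget}
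\end{equation}
\end{clm}
\begin{proof}
The leader knows $S_{r_k(t-1)}$, so this space lies in $W(t-1)$. Since $U_k$ is served, each of its elements is $v+x$ with $v\in V_k(t-1)$ and $x\in X_t$. Then $x\in W(t-1)$, which proves \eqref{eq:old}.

In slot $t$ the dimension of $W$ grows by at most $m-\nu_t$, and only if some user receives the slot. Hence
\[
(1-q^K)\sum_{t\le n}(m-\E\nu_t)\ge\E\dim W(n).
\]
The right side is at least $m\E[r_1(n)-1]=mpn-o(n)$.
\end{proof}

The codes of \cite{jkw} combine only required packets. Splitting alone cannot make such a code ideal.

\begin{clm}[Look-ahead is Necessary]
Let $r_{\max}(t)=\max_kr_k(t)$. For any $m$, a code with $X_t\subseteq S_{r_{\max}(t-1)}$ in every slot is not ideal.
\end{clm}
\begin{proof}
If the leader receives a typical slot $t$, then $r_{\max}$ increases and $W(t)=S_{r_{\max}(t)-1}$. To serve that user again, $X_{t+1}$ must have dimension $m$ modulo $W(t)$, which forces $\nu_{t+1}=0$. By Claim~\ref{clm:old}, slot $t+1$ is atypical. So a typical slot is followed by an atypical one with probability at least $p$, and Claim~\ref{clm:typical} rules this out for an ideal code.
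\end{proof}

\section{Optimal Performance for All Users}\label{sec:code}

In this section we prove the following.

\begin{thm}[Ideal Codes]\label{thm:code}
Let $m\ge\max\{4,2/q\}$. For every $K$ there is an ideal $m$-piece code over every finite field, including $\mathbb F_2$.
\end{thm}

In each slot, $m-2$ combinations \emph{load} future packets, leaving every user one piece short in every packet. The other two combinations \emph{release} packets that were loaded earlier. Each user gets its missing piece from one of these two, and later uses the other to finish decoding the loaded data.

\subsection{Reduction to Finite Blocks}

\begin{defn}[Paced Block]
A transmission of $s_1,\dots,s_Q$ in $T$ slots is paced for $U_k$ if $U_k$ receives slots $t_1<\dots<t_Q$ such that each slot $t_i$ contains a combination $x$ with
\begin{equation}
V_k(t_i-1)+\langle x\rangle=V_k(t_i-1)+S_i. \label{eq:paced}
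\end{equation}
\end{defn}

This allows $s_i$ to be decoded before slot $t_i$. A dimension count shows that at rates near $p$ this is rare, so we will never need to prove that a user is ignorant of a piece.

\begin{clm}[Paced Blocks Suffice]\label{clm:block}
Suppose that for every $\eta>0$ there are $m$-piece block codes, with $T$ arbitrarily large and $Q\ge(p-\eta)T$, that are paced for all users with probability at least $1-\eta$. If they share one field, there is an ideal $m$-piece code over that field.
\end{clm}
\begin{proof}
Consider a block that is paced for $U_k$, with $R$ receptions. The user ends with dimension $mQ$, so at most $m(R-Q)$ receptions add fewer than $m$ dimensions. By \eqref{eq:paced}, it knows $S_{i-1}$ before slot $t_i$ and $S_i$ after it. If $t_i$ is a stall, it already knew $S_i$, hence also $x$, and the slot adds fewer than $m$ dimensions. Counting the other $R-Q$ receptions as well, there are at most $(m+1)(R-Q)$ stalls.

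For large $T$, with probability at least $1-2\eta$ the block is paced for all users and each has $R\le(p+\eta)T$. If some user fails to decode the block, the source repeats each of its packets until all users have received it. This takes at most $KT/p$ slots on average. Thus each user has at most $A_0\eta T$ expected stalls, where $A_0$ depends only on $m$, $K$ and $p$.

Now send the stream in consecutive blocks, using the codes for $\eta=1/2,1/3,\dots$ in turn. Repeat each code so often that no block after the first has $T$ larger than the sum of the preceding values of $T$. A block that starts within $n$ slots has this sum below $n$. The values of $T$ for all blocks with this sum below $n$ total at most $2n+O(1)$, and $\eta\to0$ along the sequence. So \eqref{eq:stalls} holds.
\end{proof}

Our block codes have integer parameters $J\ge3$ and $N$. Let
\[
\ell=\lceil(N+N^{2/3})/p\rceil,\qquad \Delta=p\ell-N\sim N^{2/3}.
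\]
``With high probability'' (w.h.p.) refers to $N\to\infty$ with all other parameters fixed. We use two standard facts. A binomial variable with $O(N)$ trials is within $o(\Delta)$ of its mean w.h.p. A uniformly random $a\times b$ matrix over a finite field has full rank with probability at least $1-2^{-|a-b|}$.

A \emph{symbol} is a linear combination of pieces. A \emph{hash} of a list of symbols is a combination of them with new, independent, uniform coefficients. A hash of the empty list is zero.

\subsection{Coding Scheme}

Let $B=2^K$. A \emph{frame} consists of $JB$ consecutive \emph{segments} of $N$ packets, numbered $0,\dots,JB-1$. \emph{Chapter} $c$ consists of segments $cB,\dots,(c+1)B-1$. For any integer $b$ and $g\in\{0,1\}$, define the group of users
\[
G_g(b)=\{k:\lfloor b/2^{k-1}\rfloor\equiv g \pmod 2\}.
\]
Adding $2^{k-1}$ flips the $k$-th binary digit and preserves the lower ones. So for every integer $u$,
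\begin{align}
k\in G_g(u)&\ \Rightarrow\ k\in G_{1-g}(u+2^{k-1}),\label{eq:flip}\\
j\in G_g(u),\ j<k&\ \Rightarrow\ j\in G_g(u+2^{k-1}).\label{eq:keep}
\end{align}
Also, as $b$ runs over $B$ consecutive integers and $g$ over $\{0,1\}$, every subset of users occurs exactly twice as $G_g(b)$.

\smallskip\noindent\emph{Pools.}
The source loads a frame by sending \emph{batches} $J-1,J-2,\dots,0$, in this reverse order. A batch has $(m-2)B\ell$ symbols. They are sent once each, $m-2$ per slot.

After each such slot, the source labels it with a random set $G$ of users. Independently, a user is put in $G$ with probability $\alpha$ if it received the slot, and $\alpha'$ if it did not, where
\[
\alpha=\frac{m}{2(m-2)},\qquad \alpha'=\frac{mq-2}{2(m-2)q}.
\]
The hypotheses $m\ge4$ and $mq\ge2$ say exactly that $\alpha\le1$ and $\alpha'\ge0$, and clearly $\alpha'<\alpha$. Since $p\alpha+q\alpha'=1/2$, the label is uniform over the $B$ subsets. Given the label, $U_k$ received the slot with probability
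\begin{equation}
\frac{mp}{m-2}\ \text{ if }k\in G,\qquad \frac{(m-4)p}{m-2}\ \text{ if }k\notin G. \label{eq:bias}
\end{equation}
The \emph{pool} $P(c,G)$ lists the symbols of batch $c$ that were sent in slots labeled $G$. For $c\ge J$ it is empty.

\smallskip\noindent\emph{Loading.}
Let $\Lambda=(m-2)\ell-mN$, which is nonnegative because $m-2\ge mp$. Batch $c$ consists of the following symbols.
\begin{enumerate}
\item Pieces $2,\dots,m-1$ of every packet of chapter $c$.
\item For every segment $b$ of chapter $c$, every packet in it, and $g\in\{0,1\}$: piece $g$ plus a hash of $P(c+3,G_g(b))$. This hash is called a \emph{mask}.
\item For every $G$: $\Lambda$ hashes of $P(c+3,G)$, called \emph{parities}.
\end{enumerate}
The total is $B(mN+\Lambda)=(m-2)B\ell$, as required. The reverse order ensures that the pools used here already exist. After batch $0$, the source spends $CB\ell$ more slots, where $C=\lceil4/p\rceil$, sending hashes of the union of batches $0$, $1$ and $2$, again $m-2$ per slot.

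\smallskip\noindent\emph{Release.}
A loaded frame is released in \emph{rounds} $u=-B,\dots,JB-1$ of $\ell$ slots each. \emph{Period} $c$ consists of the rounds $cB\le u<(c+1)B$. In round $u$, user $U_k$ is assigned segment $u+2^{k-1}$. If it has received $i$ slots of the round so far, its \emph{current packet} is packet $i+1$ of that segment. It has no current packet if $i\ge N$ or if the segment lies outside the frame.

In each slot of round $u$ of period $c$, the source sends
\begin{equation}
x_g=f_g+\sum_{k\in G_g(u)}z_{k,g},\qquad g=0,1. \label{eq:release}
\end{equation}
Here $z_{k,g}$ is piece $g$ of the current packet of $U_k$, or zero if there is none. The \emph{filler} $f_g$ is a new hash of $P(c+3,G_g(u))$. Fig.~\ref{fig:example} shows one round.

\begin{figure}[t]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Segment & Assigned to & $U_1$ & $U_2$ & $U_3$\\
\hline
$3=011_2$ & $U_1$ & 1 & both & both\\
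$4=100_2$ & $U_2$ & 0 & 0 & both\\
$6=110_2$ & $U_3$ & 0 & 1 & 1\\
\hline
\end{tabular}
\caption{Round $u=2=010_2$ with three users. The last three columns show which of pieces $0$ and $1$ the scheme has given to each user. Here $G_0(u)=\{1,3\}$. The combination $x_0$ contains piece $0$ from segments $3$ and $6$, and each of $U_1$ and $U_3$ can cancel the other's term. User $U_2$ is served by $x_1$.\label{fig:example}}
\end{figure}

\subsection{Analysis of Packet Decoding}

\begin{clm}[Enough Equations]\label{clm:rank}
W.h.p.\ the following hold for every user $U_k$.
\begin{enumerate}
\item[(a)] It receives at least $N$ slots of each round, and it knows batches $0,1,2$ when loading ends.
\item[(b)] For $c\ge0$ and $k\in G$, the pool $P(c+3,G)$ is determined by the symbols of it that $U_k$ received, together with its parities.
\item[(c)] For $c\ge0$ and $k\notin G$, the same holds if we also include its masks, and its fillers from the slots that $U_k$ received.
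\end{enumerate}
\end{clm}
\begin{proof}
A round gives $N+\Delta+o(\Delta)$ receptions. The last step of loading gives at least $4(m-2)B\ell-o(\Delta)$ random equations in $3(m-2)B\ell$ unknowns. This proves (a).

Empty pools are trivial, so let $c+3<J$. Each label occurs on $\ell$ slots of a batch on average. By \eqref{eq:bias}, the number of symbols of $P(c+3,G)$ that $U_k$ missed is, up to $o(\Delta)$,
\begin{align*}
&\Lambda-m\Delta &&\text{if }k\in G,\\
&\Lambda+4N-(m-4)\Delta &&\text{if }k\notin G.
\end{align*}
The pool has $\Lambda$ parities. Since $G$ occurs twice in chapter $c$, it has $2N$ masks. Since $G$ occurs in two rounds of period $c$, it has $2(N+\Delta)+o(\Delta)$ fillers in slots received by $U_k$. So the equations outnumber the unknowns by $m\Delta-o(\Delta)$ in (b), and by $(m-2)\Delta-o(\Delta)$ in (c).

Conditioned on all erasures and labels, the coefficients of these equations are independent and uniform. Each system therefore has full column rank w.h.p. The number of systems does not depend on $N$, so a union bound finishes the proof.
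\end{proof}

\begin{clm}[One Packet per Reception]\label{clm:paced}
If (a)--(c) hold, the transmission of the frame is paced for every user.
\end{clm}
\begin{proof}
We show by induction that, at the start of round $u$ of period $c$, each user $U_j$ knows
\begin{enumerate}
\item[(A)] all segments with index less than $u+2^{j-1}$, and
\item[(B)] all batches with index at most $c+1$.
\end{enumerate}
Statement (A) is vacuous for $u=-B$, and (B) follows from (a) for $c\le1$.

\emph{During a round.} Assume (A) and (B), and let $j\in G_g(u)$. By (a), (b) and (B), user $U_j$ knows every pool $P(c',G)$ with $c'\le c+4$ and $j\in G$. In particular it knows $f_g$.

Any segment $b$ assigned in this round lies in chapter $c$ or $c+1$. So in every packet of $b$, user $U_j$ knows pieces $2,\dots,m-1$. By subtracting the mask, it also knows the piece $g'\in\{0,1\}$ for which $j\in G_{g'}(b)$. We apply this to the terms of $x_g$.
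\begin{itemize}
\item For $k>j$, it knows $z_{k,g}$ by \eqref{eq:keep}.
\item For $k<j$, it knows $z_{k,g}$ by (A).
\item By \eqref{eq:flip}, it knows every piece of its own current packet, except possibly $z_{j,g}$.
\end{itemize}
Thus $x_g=z_{j,g}$ modulo $V_j$. The first $N$ receptions of the round therefore satisfy \eqref{eq:paced} for the successive packets of the assigned segment, if there is one. By (a) the segment is completed, which gives (A) for the next round.

\emph{Between periods.} Let $c\ge2$ and $u=cB$. We must show that $U_j$ knows batch $c+1$, if it exists. The user knows batch $c-2$ by induction, and all chapters up to $c-1$ by (A). Batch $c-2$ contains the parities of the pools of batch $c+1$. Subtracting the pieces of chapter $c-2$ from the masked symbols gives the masks of these pools. All terms $z_{k,g}$ sent in period $c-2$ lie in chapters $c-2$ and $c-1$, so the user can now extract \emph{both} fillers from every slot that it received in that period. By (b) and (c) it knows every pool of batch $c+1$. This gives (B).
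\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Send $J$ consecutive frames in $J+1$ stages of $(J+C)B\ell$ slots. Frame $i$ is loaded in stage $i$, using $m-2$ combinations per slot. It is released in stage $i+1$, using the other two. Unused combinations are zero.

Each frame, taken alone, sees the independent erasures assumed above, and the frames are released in order. By Claims~\ref{clm:rank} and~\ref{clm:paced} and a union bound, the whole block is paced for all users w.h.p. As $N\to\infty$, its rate satisfies
\[
\frac QT=\frac{J^2BN}{(J+1)(J+C)B\ell}\ \longrightarrow\ \frac{pJ^2}{(J+1)(J+C)}.
\]
This is arbitrarily close to $p$ for large $J$, so Claim~\ref{clm:block} applies.
\end{proof}

\section{The Threshold for Two Users}\label{sec:two}

For two users, one releasing combination per slot is enough.

\begin{thm}[Two Users]\label{thm:two}
For $K=2$ and any finite field, an ideal $m$-piece code exists if and only if $m\ge1+1/q$.
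\end{thm}

In particular, no linear code with one or two pieces per packet is ideal, whatever the value of $p$.

\begin{proof}
By Claims~\ref{clm:typical} and~\ref{clm:old}, an ideal code satisfies
\[
1\le m-\frac{mp}{1-q^2}=\frac{mq}{1+q},
\]
which is the stated condition.

Conversely, let $(m-1)q\ge1$. We simplify the scheme of Section~\ref{sec:code}. A frame now has $J$ segments. Batches $J-1,\dots,0$ each have $(m-1)\ell$ symbols, sent $m-1$ per slot. Let $P(c,k)$ list the symbols of batch $c$ that only $U_k$ received, with batch $J$ empty. Let $\Lambda=(m-1)\ell-mN$, which is nonnegative because $mq\ge1$. Batch $c$ contains $\Lambda$ hashes of batch $c+1$, called parities, and for each packet of segment $c$:
\begin{itemize}
\item piece $0$ plus a hash of $P(c+1,2)$,
\item piece $1$ plus a hash of $P(c+1,1)$, and
\item pieces $2,\dots,m-1$.
\end{itemize}
Another $C\ell$ slots of hashes give batch $0$ to both users w.h.p.

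Both users are assigned segment $c$ in round $c$, which has $\ell$ slots. The source sends the single combination $z_{1,0}+z_{2,1}$. Suppose $U_1$ knows batch $c$. Then it knows all pieces in segment $c$ other than those numbered $0$. So its first $N$ receptions of the round satisfy \eqref{eq:paced}, and w.h.p.\ it completes the segment.

It then obtains $N$ hashes of $P(c+1,2)$ by subtraction. For $c+1<J$, this pool has
\[
(m-1)pq\ell+o(\Delta)\ge N+\Delta-o(\Delta)
\]
symbols, all missed by $U_1$. So these $N$ equations are independent w.h.p. In total $U_1$ missed $(m-1)q\ell+o(\Delta)$ symbols of batch $c+1$. Up to $o(\Delta)$, the number of degrees of freedom left is
\[
(m-1)q\ell-N=\Lambda-(m-1)\Delta.
\]
The $\Lambda$ parities remove these w.h.p., so $U_1$ knows batch $c+1$. The same holds for $U_2$, and by induction the frame is paced w.h.p. We overlap the loading and release of $J$ frames as before, and apply Claim~\ref{clm:block}.
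\end{proof}

\section{The Threshold for Many Users}\label{sec:many}

We now show that a large audience needs the second releasing combination in almost every slot. The reason is that one combination can rarely suit many users after a random pattern of erasures.

\subsection{One Combination for Many Users}

Let $V_k^+(t)=V_k(t)+S_{r_k(t)}$, which is what $U_k$ would know if it were handed its required packet.

\begin{defn}[Aligned Users]
A set $A$ of users is aligned at time $t$ if one combination $x$ lies in $V_k^+(t)\setminus V_k(t)$ for every $k\in A$.
\end{defn}

We use the LYM inequality \cite{lubell}: if no member of a family $\mathcal F$ of subsets of an $h$-element set contains another, then $\sum_{Z\in\mathcal F}\binom h{|Z|}^{-1}\le1$. For such a family it follows that
\begin{equation}
\sum_{Z\in\mathcal F}p^{|Z|}q^{h-|Z|}\le\beta_h. \label{eq:lym}
\end{equation}

\begin{clm}[Alignment is Rare]\label{clm:rare}
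In an ideal $m$-piece code, every fixed set $A$ of $h\ge1$ users satisfies
\[
\limsup_{n\to\infty}\frac1n\sum_{t\le n}\Pr(A\text{ is aligned at time }t)\le3\sqrt{m\beta_h}.
\]
\end{clm}
\begin{proof}
The space $I(t)=\bigcap_{k\in A}V_k^+(t)$ is nondecreasing in $t$, and $\dim I(n)\le m(n+1)$.

Condition on everything before the erasures of slot $t$, and suppose that the slot is typical. Let $Z\subseteq A$ be the set of users in $A$ who receive it. The space $V_k^+(t)$ depends only on whether $k\in Z$. It equals $V_k^+(t-1)$ if $k\notin Z$, and contains $V_k^+(t-1)$ otherwise. Hence the value $I_Z$ of $I(t)$ is monotone in $Z$, and $I_\emptyset=I(t-1)$. Let
\[
\gamma(Z)=\dim I_Z-\dim I_\emptyset\ge0.
\]

Suppose that $A$ is aligned at time $t$ under the outcome $Z$, with witness $x$. Let $Z'\subsetneq Z$ and pick $k\in Z\setminus Z'$. Since $U_k$ is served,
\[
I_{Z'}\subseteq V_k^+(t-1)\subseteq V_k(t-1)+X_t.
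\]
The last space is $V_k(t)$ under the outcome $Z$, so it does not contain $x$. But $x\in I_Z$. Therefore $\gamma(Z')<\gamma(Z)$.

Thus, among the aligned outcomes with a given value of $\gamma$, none contains another. By \eqref{eq:lym} they have total probability at most $\beta_h$. We use this for the values $0,\dots,L-1$, and Markov's inequality for larger values. The conditional probability of alignment is then at most
\[
L\beta_h+\E[\gamma(Z)]/L.
\]
Now sum over $t\le n$. The increments of $\dim I$ total at most $m(n+1)$, and atypical slots contribute $o(n)$ by Claim~\ref{clm:typical}. So the limit superior is at most $L\beta_h+m/L$. Take $L=\lceil\sqrt{m/\beta_h}\,\rceil$.
\end{proof}

\subsection{The Least Number of Pieces}

\begin{thm}[Many Users]\label{thm:many}
Every ideal $m$-piece code for $K$ users satisfies
\begin{equation}
mq\ge2-6\sqrt{m\beta_{\lfloor K/2\rfloor}}. \label{eq:lower}
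\end{equation}
Consequently, for each $p>1/3$ there is a $K_0(p)$ such that
\[
m^*(K,p)=\left\lceil\frac2{1-p}\right\rceil\quad\text{for all }K\ge K_0(p).
\]
For $p\le1/3$ and every $K\ge2$, we have $m^*(K,p)\in\{3,4\}$.
\end{thm}
\begin{proof}
Fix two disjoint sets of $\lfloor K/2\rfloor$ users. Suppose that slot $t$ is typical and $\nu_t=1$, say $Y_t=\langle x\rangle$. By \eqref{eq:old}, every user other than the leader has
\[
V_k(t-1)\subsetneq V_k^+(t-1)\subseteq V_k(t-1)+\langle x\rangle.
\]
The second inclusion must be an equality, so $x\in V_k^+(t-1)\setminus V_k(t-1)$. One of the two fixed sets omits the leader, and that set is aligned at time $t-1$.

Every other typical slot has $\nu_t\ge2$. Claims~\ref{clm:typical} and~\ref{clm:rare} give
\[
\liminf_{n\to\infty}\frac1n\sum_{t\le n}\E\nu_t\ge2-6\sqrt{m\beta_{\lfloor K/2\rfloor}},
\]
and \eqref{eq:lower} follows from \eqref{eq:budget}.

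Only finitely many $m$ satisfy $mq<2$, and \eqref{eq:lower} excludes all of them when $K$ is large. If $p>1/3$, then $\lceil2/q\rceil\ge4$, so Theorem~\ref{thm:code} gives a matching code.

If $p\le1/3$, Theorem~\ref{thm:code} applies with $m=4$. An ideal code for $K$ users gives one for two users, since the source can simulate the others' erasures. So Theorem~\ref{thm:two} gives $m^*(K,p)\ge3$.
\end{proof}

\section{Concluding Remarks}

On identical independent erasure channels, the conflict between throughput and smoothness depends on how finely a linear code may divide a packet. It vanishes at a finite threshold, and this threshold stays bounded however large the audience is. Passing from two users to arbitrarily many at most doubles it.

We have not determined whether three pieces suffice for many users when $p\le1/3$, nor the exact threshold for intermediate $K$. The lower bounds cover linear codes only. The results also concern the long-run averages defined in \cite{jkw}. Our codes use frames whose length is exponential in $K$ and grows over time, and we make no claim about their delay or header overhead. A natural next question is how fast the fraction of stalls can decrease with the size of the users' buffers.

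\end{document}
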